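\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{The Solvability Threshold of Clock Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ be a set of $k\ge2$ positive integers with $\gcd(R)=1$ and $\max(R)=r$,
and let $n_0(R)$ be the length from which the clock network $N_n(R)$ is solvable
over every alphabet. Atkins proved that $n_0(R)\le 3r^3$ and left its value open.
We show that $n_0(R)$ lies between constant multiples of $rD/\lambda$ and
$\lambda^3rD$, where $D$ is the diameter of the Cayley digraph of $\Z_r$ generated
by $R$ and $\lambda=\min\{k,D,\log_2r\}$. This gives the order of $n_0(R)$ when
$k$ is bounded, and gives it up to polylogarithmic factors in general. We also show
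that the largest value of $n_0(R)$ for given $r$ and $k$ is $\Theta(r^2/k)$.
Finally, we construct sets with $n_0(R)=O(rD\sqrt{\log\log r/\log r})$, so the
lower bound has to lose a power of $\lambda$.
\end{abstract}

\section{The Threshold Problem}

In a clock network, $r$ messages must pass along a line of nodes, and each node
hears only the nodes at certain fixed distances behind it. The problem comes from
the work of Riis on guessing numbers \cite{Riis}. Atkins \cite{Atkins} proved that
all sufficiently long clock networks are solvable when the distances have no common
factor, and left open how long they need to be. Theorems~\ref{thm:lower}
and~\ref{thm:upper} settle this up to polylogarithmic factors. We write
$[m]=\{1,\dots,m\}$.

\begin{defn}
Let $R\subset\Z^+$ be finite, let $r=\max(R)$ and let $n\ge r$. The \emph{clock
network} $N_n(R)$ has vertices $v_1,\dots,v_{n+r}$, with an edge $v_{i-j}v_i$
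whenever $i>r$ and $j\in R$. A \emph{circuit} over $\Z_s$ takes inputs
$X_1,\dots,X_r\in\Z_s$ and computes each later $X_i\in\Z_s$ as a fixed function of
$(X_{i-j})_{j\in R}$. The network is \emph{$s$-solvable} if some circuit gives
$X_{n+i}=X_i$ for all $i\in[r]$ and all inputs. It is \emph{linearly $s$-solvable}
if the functions can be chosen linear. When $\gcd(R)=1$, the \emph{threshold}
$n_0(R)$ is the least integer $n_0\ge r$ such that $N_n(R)$ is $s$-solvable for all
$n\ge n_0$ and all $s\ge2$.
\end{defn}

Throughout, $\gcd(R)=1$ and $k=|R|\ge2$. For a subset $B$ of an abelian group, $hB$
denotes the $h$-fold sumset $B+\dots+B$. For an element $y$ we put
$[0,m]y=\{0,y,\dots,my\}$. Implied constants are absolute unless a subscript says
otherwise.

\begin{defn}
Let $G=\Z_r$ and let $A$ be the image of $R$ in $G$. Thus $0\in A$, $|A|=k$ and
$A$ generates $G$. The \emph{diameter} $D$ is the least $h$ with $hA=G$. We put
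\[
 K=\frac{r}{kD},\qquad \lambda=\min\{k,D,\log_2r\},\qquad
 \mu=\min\{k,\log_2(4K)\}.
\]
\end{defn}

Identifying $v_i$ with $v_{n+i}$ for $i\in[r]$ produces a circulant digraph, whose
guessing number is $r$ exactly when $N_n(R)$ is $s$-solvable \cite{Riis}. Wu,
Cameron and Riis \cite{WCR} bounded this guessing number for sets of two jumps.
The closest work to ours is \cite{Atkins}, which proves that $n_0(R)\le3r^3$, that
$n_0([r])=r$, and that $n_0(\{1,r\})\ge r^2-r$ for $r\ge3$. We know of no later
published bounds. Our main result is that every $R$ satisfies
\begin{equation}\label{eq:main}
 \frac{rD}{288\lambda}\;\le\; n_0(R)\;=\;O(\lambda^3rD).
\end{equation}
The lower bound applies to non-linear circuits over any one alphabet. The upper
bound comes from circuits with integer coefficients, which work over all alphabets
at once. For fixed $k$ the threshold therefore has order $rD$, and its least
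possible order is $r^{k/(k-1)}$ (Corollary~\ref{cor:fixed}). Its greatest possible
order is $r^2/k$, uniformly in $k$ (Corollary~\ref{cor:max}).

Some message sets must travel $D$ hops, and a network of length $n$ has only $n$
nodes to relay them, so one might expect the lower bound to be a constant multiple
of $rD$. Theorem~\ref{thm:example} shows that this is false: the factor $\lambda$
in the lower bound cannot be replaced by $O(\lambda^\alpha)$ for any $\alpha<1/2$.

Several of our tools are borrowed. Treating a circuit as a sequence of row
operations follows \cite{Atkins}. Building permutations from involutions and
parallel additions follows \cite{MN}, and linear depth on an undirected path was
obtained in \cite{KMS}. Cancelling the unknown contents of a register is in the
spirit of \cite{BC}, and random intermediate destinations come from \cite{VB}. The
main obstacle here is that the edges are one-way and no register is empty.
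Proposition~\ref{prop:line} overcomes it by conjugating with the powers of a single
matrix, a device used for $\mathrm{SL}_3(\Z)$ in \cite{LMR}.

\section{Short Clock Networks}

We prove the lower bound by cutting the network along the boundary of a ball $hA$.
The first three propositions find a ball that is small and has a small boundary.

\begin{prop}\label{prop:kneser}
For every $h\ge1$ we have $|hA|\le 2hr/D=2hkK$, and in particular $K\ge1/2$. If
$hA\ne G$ then $|hA|\ge hk/2$.
\end{prop}
\begin{proof}
Kneser's theorem \cite{TV} states that $|X+B|\ge|X+H|+|B+H|-|H|$ for non-empty
$X,B\subseteq G$, where $H$ is the stabiliser of $X+B$. Suppose that $B$ contains
$0$ and generates $G$, and that $X+B\ne G$. Then $B$ meets at least two cosets of
$H$, so $|X+B|\ge|X|+|B|/2$. By induction,
\[
 |iB|\ge(i+1)|B|/2\qquad\text{whenever $i\ge1$ and $iB\ne G$.}
\]
Taking $B=A$ gives the last claim. The first claim is trivial for $h\ge D$. For
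$h<D$ it follows by taking $B=hA$ and $i=\lceil D/h\rceil-1$.
\end{proof}

Part (a) of the next proposition is the argument of \cite{ES}.

\begin{prop}\label{prop:normal}
\begin{itemize}
\item[(a)] Every element of $G$ is a sum of at most $D$ elements of $A$, among
which at most $\log_2r$ are distinct.
\item[(b)] For every $h\ge1$ we have $|(h+1)A\setminus hA|\le\frac{k-1}{h+1}|hA|$.
\end{itemize}
\end{prop}
\begin{proof}
Let $A\setminus\{0\}=\{j_1,\dots,j_{k-1}\}$. Order $\Z_{\ge0}^{k-1}$ by
$|x|=\sum x_i$, breaking ties lexicographically. For each $g\in G$ choose the first
$x$ with $\sum x_ij_i=g$, and let $\Omega$ be the set of the $r$ chosen vectors.
Those with $|x|\le h$ correspond to the elements of $hA$. The order is invariant
under translation, so lowering a coordinate of a vector in $\Omega$ gives another
vector in $\Omega$. If $x\in\Omega$ has $p$ non-zero coordinates, it follows that
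$2^p\le r$. This proves (a).

For (b), consider the triples $(x,i,c)$ with $x\in\Omega$, $|x|=h+1$ and
$0\le c<x_i$. There are $h+1$ of them for each $x$. Send such a triple to
$(i,x')$, where $x'$ is $x$ with its $i$th coordinate replaced by $c$. Then
$x'\in\Omega$ and $|x'|\le h$. The map is injective because $|x|$ is known.
\end{proof}

\begin{prop}\label{prop:ball}
For every integer $q\ge1$ there is an $h$ with $1\le h\le12q\mu$ and
$|(h+1)A\setminus hA|\le|hA|/(2q)$.
\end{prop}
\begin{proof}
If $\mu=k$, take $h=2qk$ in Proposition~\ref{prop:normal}(b). Otherwise
$\mu=\log_2(4K)\ge1$. Put $p=\lceil2\mu\rceil+2$, so that $p+1\le6\mu$, and suppose
that the inequality fails whenever $2q\le h<2q(p+1)$. Then $2qA\ne G$, and in this
range the ball at least doubles every $2q$ steps. Proposition~\ref{prop:kneser}
gives
\[
 2^pqk\le|2q(p+1)A|\le4q(p+1)kK,
\]
that is, $2^{p-\mu}\le p+1$. But $2^{p-\mu}\ge2^{p/2+1}>p+1$.
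\end{proof}

\begin{thm}\label{thm:lower}
Let $q\ge1$ be an integer. The lengths $n\le qr$ for which $N_n(R)$ is $s$-solvable
for at least one $s\ge2$ lie in at most $48q\mu r/D$ residue classes modulo $r$.
Consequently
\[
 n_0(R)\ge\frac{rD}{144\mu}\qquad\text{and}\qquad n_0(R)\ge\frac{rD}{288\lambda}.
\]
\end{thm}
\begin{proof}
Let $S=hA$ be given by Proposition~\ref{prop:ball}, and let
$\partial S=(S+A)\setminus S$. Take a circuit that solves $N_n(R)$, with $n\le qr$.
Let $I$ be the set of $i\in[r]$ with $i\in S$ and $i+n\notin S$ modulo $r$. Let the
inputs indexed by $I$ vary freely, and set the other inputs to zero.

Call $X_i$ a \emph{boundary value} if $i>r$ and the residue of $i$ is in
$\partial S$. We claim that the boundary values determine every $X_i$ whose residue
is outside $S$. If $i\le r$ then this $X_i$ is zero. If $i>r$ and $X_i$ is not
itself a boundary value, then the residue of $i$ is outside $S+A$. In that case no
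in-neighbour of $v_i$ has its residue in $S$, and the claim follows by induction.

There are at most $q|\partial S|\le|S|/2$ boundary values, and they determine
$X_{n+i}=X_i$ for all $i\in I$. Hence $|I|\le|S|/2$, which means that
$|S\cap(S+n)|\ge|S|/2$. Since $\sum_{t\in G}|S\cap(S+t)|=|S|^2$, at most $2|S|$
residues $n$ have this property. By Proposition~\ref{prop:kneser},
$2|S|\le4hr/D\le48q\mu r/D$.

Now take $q=\lceil n_0/r\rceil+1\le3n_0/r$. The solvable lengths up to $qr$ cover
all $r$ residues, so $D\le48q\mu\le144\mu n_0/r$. The last bound follows because
$\mu\le2\min\{k,\log_2r\}$ and $n_0\ge r$.
\end{proof}

Thus, when $q$ is much smaller than $D/\mu$, almost all lengths between $r$ and
$qr$ fail over every alphabet.

\section{General Clock Networks}

We store the last $r$ values of a circuit in \emph{registers} indexed by $G$, with
$X_i$ in register $i\bmod r$. Computing $X_i$ overwrites $X_{i-r}$, and at that
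moment $X_{i-j}$ is the content of register $i-j$ for every $j\in R$. We write
$e_v$ for the basis vectors of $\Z^G$ and put $E_{ba}=e_be_a^T$.

\begin{defn}
A \emph{round} visits the registers $1,\dots,r$ in order, and replaces the content
of each register $v$ by an integer combination of the current contents of the
registers in $v-A$. For $P\subseteq G$, a \emph{$P$-transfer} is a matrix
\[
 T=I+\sum_iw_iE_{b_ia_i}\qquad(w_i\in\Z,\ b_i-a_i\in P),
\]
in which the \emph{sources} $a_i$ and the \emph{targets} $b_i$ are all distinct. A
\emph{layer} is an $A$-transfer or a diagonal matrix with entries $\pm1$. The
\emph{cost} of a matrix is the least number of layers whose product it is, and
$\tau(P)$ is the supremum of the costs of the $P$-transfers.
\end{defn}

Each layer can be performed in one round. The inverse of a layer is a layer, so a
matrix and its inverse have equal cost. Any partition of the pairs $(a_i,b_i)$
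splits a transfer into a product of transfers. Clearly $\tau(A)\le1$.

\begin{prop}\label{prop:basic}
\begin{itemize}
\item[(a)] Suppose that every shift $v\mapsto v+t$ of the registers can be
performed in $q\ge1$ rounds. Then for each $n\ge qr$ there is a circuit with
integer coefficients that solves $N_n(R)$ over every $\Z_s$.
\item[(b)] An involution that exchanges disjoint pairs $a_i,b_i$ with
$b_i-a_i\in P$ has cost at most $2\tau(P)+\tau(-P)+1$.
\item[(c)] Every permutation of the registers has cost at most $6\tau(G)+2$.
\end{itemize}
\end{prop}
\begin{proof}
For (a), perform the shift by $n$ in the first $qr$ steps, and put $X_i=X_{i-r}$
from then on. Register $n+i$ finishes with the $i$th input, and its final content
is $X_{n+i}$. For (b), apply
\begin{equation}\label{eq:swap}
 (x,x')\mapsto(x,x+x')\mapsto(-x',x+x')\mapsto(-x',x)\mapsto(x',x)
\end{equation}
to all pairs at once. For (c), every cycle is a product of two reflections of that
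cycle, so every permutation is a product of two involutions.
\end{proof}

Let $P_1,\dots,P_\ell$ be subsets of $G$ that contain $0$. A \emph{route} is a
sequence $u_0,\dots,u_\ell$ with $u_h-u_{h-1}\in P_h$ for each $h$.

\begin{prop}\label{prop:routes}
Let $T$ be a transfer and let $\Delta\in\Z^+$. Suppose that each pair of $T$ is
given a random route from $a_i$ to $b_i$, and that the expected number of routes
through any one register is at most $\Delta$. Then $T$ has cost at most
$32(\ell+1)\Delta\sum_h\tau(P_h)$.
\end{prop}
\begin{proof}
First suppose that the routes are fixed and pairwise disjoint. If a route returns
to a register, let it wait there instead. Its non-zero steps then form a simple
path from $a_i$ to $b_i$. Let $\Phi$ be the following operation. For
$h=1,\dots,\ell$ in turn, every route whose $h$th step is non-zero adds the content
of $u_{h-1}$ to $u_h$, multiplied by $w_i$ if this is the first step of its path.
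Let $\Phi'$ be the same operation with the last step of every path omitted. Each of
them has cost at most $\sum_h\tau(P_h)$.

The matrix $U=\Phi'^{-1}\Phi$ changes only the targets. It adds to $b_i$ the
content of $a_i$ multiplied by $w_i$, together with the contents of the interior
registers of the path. Define $U_0$ in the same way with all the $w_i$ replaced by
zero. Then $T=U_0^{-1}U$, which has cost at most $4\sum_h\tau(P_h)$.

In general, let the pairs choose their routes independently, and let each also
choose one of $\chi=8(\ell+1)\Delta$ colours uniformly at random. For each two
pairs there is a bad event, that they have the same colour and their routes meet.
The bad events involving one given pair have probabilities summing to at most
$(\ell+1)\Delta/\chi=1/8$. So the bad events that share a pair with a given bad
event have probabilities summing to at most $1/4$. Under this condition the local
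lemma \cite{AS}, with weights equal to twice the probabilities, gives an outcome
with no bad event. Apply the first case to each colour.
\end{proof}

\begin{prop}\label{prop:sum}
Let $\Sigma=\ell^2\sum_h\tau(P_h)$.
\begin{itemize}
\item[(a)] If $g\in P_1+\dots+P_\ell$ then $\tau(\{0,g\})=O(\Sigma)$.
\item[(b)] If $P_1+\dots+P_\ell=G$ then $\tau(G)=O(\Sigma)$.
\end{itemize}
\end{prop}
\begin{proof}
For (a), use translates of a single route, and take $\Delta=\ell+1$.

For (b), fix a route from $0$ to each $g\in G$. Send each pair from $a_i$ to a
uniformly random $z_i\in G$ and then on to $b_i$, using translates of the fixed
routes. This is a route for the list $P_1,\dots,P_\ell,P_1,\dots,P_\ell$. For
$h\le\ell$ its $h$th term is $a_i+\xi$, where the distribution of $\xi$ depends on
$h$ but not on $i$. The $a_i$ are distinct, so the expected number of routes with
$h$th term $v$ is at most $\sum_{a\in G}\Pr(\xi=v-a)=1$. For $h>\ell$ the same
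holds with $b_i$ in place of $a_i$. Hence we may take $\Delta=2\ell+1$.
\end{proof}

With $P_1=\dots=P_D=A$ this already gives $\tau(G)=O(D^3)$. The next proposition
moves many overlapping messages along a one-way line at linear cost.

\begin{prop}\label{prop:line}
For all $y\in G$ and $m\ge1$ we have $\tau([0,m]y)=O(m\,\tau(\{0,y\}))$.
\end{prop}
\begin{proof}
Assume that $y\neq0$, and let $L$ be its order. A pair with $b-a=cy$ and $c\le2h$
has the route $a,\ a+\min(c,h)y,\ b$. In a transfer, at most two such routes
contain any one register. By Proposition~\ref{prop:routes},
\[
 \tau([0,2h]y)=O(\tau([0,h]y)).
\]
The case $h=\lfloor L/2\rfloor$ allows us to assume that
$m\le\lfloor L/2\rfloor$. The case $h=1$ shows that it suffices to write each
$[0,m]y$-transfer as a product of $O(m)$ transfers with displacements in $\{y,2y\}$.

The edges $v\to v+y$ divide $G$ into cycles. In each cycle mark two edges that are
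$\lfloor L/2\rfloor$ apart. The arc from $a_i$ to $b_i$ has at most $m$ edges, so
it misses one of the marked edges. After splitting the transfer in two, we may
therefore cut the cycles into paths so that each $b_i$ follows $a_i$ on a common
path. After splitting again by the position of $a_i$ modulo $3$, we may assume that
the sources on each path are at least three places apart. Let
$T=I+\sum w_iE_{b_ia_i}$ be one of the six resulting transfers.

Call every register that is not a source of $T$ a \emph{relay}, and number the
relays consecutively along each path. Let $V=\sum E_{v'v}$, summed over consecutive
relays $v,v'$ on a path. Write $V=V_0+V_1$ according to the parity of the number of
$v$. Then $V_0^2=V_1^2=0$, and $I+V_0$ and $I+V_1$ are $\{y,2y\}$-transfers. The
matrix $W=(I+V_1)(I+V_0)$ has inverse $(I-V_0)(I-V_1)$, so
\begin{equation}\label{eq:cheb}
 W+W^{-1}-2I=V_1V_0+V_0V_1=V^2 .
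\end{equation}

Each $b_i$ is a relay. Choose a relay $u_i\in\{a_i+y,a_i+2y\}$ that is not beyond
$b_i$ and whose number has the same parity as that of $b_i$. The $u_i$ are
distinct, and $e_{b_i}=V^{2c_i}e_{u_i}$ for some $0\le c_i\le m$. By
\eqref{eq:cheb} there are integers $\beta_{ih}$ with
\[
 e_{b_i}=\sum_{h=-m}^m\beta_{ih}W^he_{u_i}.
\]
Put $J_h=\sum_iw_i\beta_{ih}E_{u_ia_i}$, so that $I+J_h$ is a $\{y,2y\}$-transfer.
The matrix $W$ does not change the sources, so $J_hW=J_h$. Also $J_hJ_{h'}=0$ for
all $h,h'$. Therefore
\[
 \prod_{h=-m}^mW^h(I+J_h)W^{-h}=\prod_{h=-m}^m(I+W^hJ_h)
 =I+\sum_{h=-m}^mW^hJ_h=T.
\]
The product on the left telescopes to
$W^{-m}(I+J_{-m})W(I+J_{1-m})\cdots W(I+J_m)W^{-m}$. This is a product of $10m+1$
transfers with displacements in $\{y,2y\}$.
\end{proof}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that $N_n(R)$ is linearly $s$-solvable for
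all $s\ge2$ and all $n\ge C\lambda^3rD$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:basic}(a), it suffices to show that every shift has cost
$O(\lambda^3D)$. If $\lambda=D$, use $\tau(G)=O(D^3)$ and
Proposition~\ref{prop:basic}(c). If $\lambda=k$, note that $G$ is the sum of the
sets $[0,D]j$ for $j\in A\setminus\{0\}$. Propositions~\ref{prop:line}
and~\ref{prop:sum}(b) then give $\tau(G)=O(k^3D)$.

Suppose that $\lambda=\log_2r$. By Proposition~\ref{prop:normal}(a), each $g\in G$
lies in a sum of at most $\lambda$ sets $[0,m_h]j_h$, where $j_h\in A$ and
$\sum m_h\le D$. Propositions~\ref{prop:line} and~\ref{prop:sum}(a) give
$\tau(\{0,g\})=O(\lambda^2D)$.

Now consider the shift by $t$, where $t$ has order $L$. Label each of its cycles
$0,\dots,L-1$ in order. On each cycle, let $\pi_h$ cyclically permute the labels
divisible by $2^h$, in increasing order. Let $\sigma_h$ exchange $2^{h+1}c$ and
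$2^{h+1}c+2^h$ whenever both are labels. Then $\pi_h\sigma_h=\pi_{h+1}$, and
$\pi_h$ is the identity once $2^h\ge L$. So the shift $\pi_0$ is a product of at
most $\lceil\log_2r\rceil$ involutions $\sigma_h$. The pairs of $\sigma_h$ all have
displacement $2^ht$, so it has cost $O(\lambda^2D)$ by
Proposition~\ref{prop:basic}(b).
\end{proof}

This completes the proof of \eqref{eq:main}.

\begin{cor}\label{cor:fixed}
For fixed $k\ge2$ we have $n_0(R)=\Theta_k(rD)$. The least value of $n_0(R)$ for
given $k$ and $r$ is $\Theta_k(r^{k/(k-1)})$.
\end{cor}
\begin{proof}
The first claim follows from \eqref{eq:main}. We always have $r\le(D+1)^{k-1}$.
For large $r$ and $b=\lceil r^{1/(k-1)}\rceil$, the set $\{1,b,\dots,b^{k-2},r\}$
has $k$ elements, and expansion in base $b$ shows that its diameter is less than
$kb$.
\end{proof}

This least order is also the typical one. Fix $k\ge3$, and choose $R$ uniformly
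from the $k$-subsets of $[m]$ with $\gcd(R)=1$. Marklof and Str\"ombergsson
\cite[Theorem 1]{MS} proved that $D/r^{1/(k-1)}$ converges in distribution as
$m\to\infty$. Hence $n_0(R)/r^{k/(k-1)}$ is bounded in probability.

\section{Clock Networks with Many Jumps}

For given $r$ and $k$, the diameter is largest when $K$ is close to its minimum. In
this range we can remove the factor $\lambda^3$ even when $k$ is large, because $G$
is covered by boundedly many lines and a small ball.

\begin{prop}\label{prop:cover}
For every integer $m\ge1$ there are a positive integer $\rho=O_m(K^{1/m})$ and a
set $Y\subseteq\rho A$ with $|Y|=O_m(1)$ such that
$G=\rho A+\sum_{y\in Y}[0,D]y$.
\end{prop}
\begin{proof}
Put $M=4^{m+1}$ and $H=M^2$. Let $\sigma=4^p$, where $p\ge0$ is least such that
$B=H\sigma A$ satisfies $|4B|\le M|B|$. By minimality and
Proposition~\ref{prop:kneser},
\[
 \sigma^{m+1}k=M^pk\le|B|\le2H\sigma kK,
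\]
so $\sigma\le(2HK)^{1/m}$.

We first find a $z\in G$ with $z-B\subseteq4HB$. The increments
$|(h+1)\sigma A|-|h\sigma A|$ for $H\le h<2H$ sum to less than $M|B|$. So one of
the sets $S=h\sigma A$ satisfies $|S+\sigma A|-|S|<|B|/M$. Since
$B\subseteq S\subseteq2B$, some $z_0$ has at least $|S|^2/|2S|\ge|B|/M$
representations $z_0=x+x'$ with $x,x'\in S$. For any $a\in\sigma A$ we have
\[
 |S\setminus(S+a)|\le|S+\sigma A|-|S|<|B|/M,
\]
so one of these representations has $x'\in S+a$. Thus $z_0-a\in2S\subseteq4B$.
Adding $H$ such relations shows that $z=Hz_0$ has the required property.

Next we use Ruzsa's covering argument \cite{TV}. The Pl\"unnecke--Ruzsa inequality
states that $|2B|\le M|B|$ implies $|iB-jB|\le M^{i+j}|B|$. Take a maximal
$Y_0\subseteq2B-B$ for which the sets $y+B$ with $y\in Y_0$ are disjoint. Then
$|Y_0|\le|3B-B|/|B|\le M^4$, and maximality gives $B+(B-B)\subseteq Y_0+(B-B)$.
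Iterating this inclusion gives $G=DB\subseteq DY_0+B-B$.

Put $Y=Y_0+z$ and $\rho=(4H+2)H\sigma$. Then $Y\subseteq2B+(z-B)\subseteq\rho A$.
Translating by $(D+1)z$, we obtain $G=DY+B+(z-B)\subseteq DY+\rho A$. Finally,
$DY\subseteq\sum_{y\in Y}[0,D]y$.
\end{proof}

\begin{thm}\label{thm:dense}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $N_n(R)$ is
linearly $s$-solvable for all $s\ge2$ and all $n\ge C_\varepsilon K^\varepsilon rD$.
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:cover} with $m=\lceil5/\varepsilon\rceil$. For $y\in Y$,
Proposition~\ref{prop:sum}(a) gives $\tau(\{0,y\})=O(\rho^3)$, and so
$\tau([0,D]y)=O(\rho^3D)$ by Proposition~\ref{prop:line}. Now apply
Proposition~\ref{prop:sum}(b) to these $|Y|$ sets and $\rho$ copies of $A$. Since
$K\ge1/2$, we get
$\tau(G)=O_\varepsilon(\rho^5D)=O_\varepsilon(K^\varepsilon D)$.
Proposition~\ref{prop:basic} completes the proof.
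\end{proof}

\begin{cor}\label{cor:max}
Uniformly for $2\le k\le r$, the greatest value of $n_0(R)$ for given $k$ and $r$
is $\Theta(r^2/k)$.
\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm:dense} with $\varepsilon=1$. The set
$\{1,\dots,k-1,r\}$ has $D=\lceil(r-1)/(k-1)\rceil\ge r/k$, and hence $\mu\le2$.
By Theorem~\ref{thm:lower}, its threshold is at least $r^2/(288k)$.
\end{proof}

\section{A Family That Beats Its Diameter}

We now construct sets with $n_0(R)=o(rD)$. The idea is to send messages along the
lines of a $d$-dimensional box, with each point of the box carrying only the sum of
the $d$ messages that cross it. Codes of this kind were used for wireless lattices
in \cite{GMUW}, and are related to the strong products in \cite{GR}. To use one in
a clock network, we need all $d$ directions to deliver the same prescribed
displacement, and we need to run the code without empty registers.

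\begin{defn}
Let $d$ be a large integer and let $L=d^2$. Choose distinct primes $p_1,\dots,p_d$
in $[d^4,2d^4]$, and put $Q=p_1\cdots p_d$ and $\Gamma=\Z_Q\cong\prod_c\Z_{p_c}$.
For $z\in\mathbb{R}^d$ put $\|z\|=\sum_c|z_c|/p_c$. Let $S$ be the image in
$\Gamma$ of $\{z\in\Z^d:\|z\|\le2/\sqrt d\}$. Finally, put
\[
 \nu=d(L+1)^{d-1},\qquad r=Q^2\nu,\qquad R_d=\{j\in[r]:j\bmod Q\in S\}.
\]
\end{defn}

The set $S$ contains $0$ and the unit vectors, so $\max(R_d)=r$ and $\gcd(R_d)=1$.
Every lift to $\Z^d$ of $(\lfloor p_c/2\rfloor)_c\in\Gamma$ has norm at least
$d/3$. Therefore
\begin{equation}\label{eq:size}
 D\ge d^{3/2}/6,\qquad\text{while}\qquad d\le\log_2r=O(d\log d).
\end{equation}

\begin{prop}\label{prop:directions}
For every $t\in\Gamma$ there are $y_1,\dots,y_d\in\Gamma$ such that $t-Ly_i\in S$
for all $i$, and $y_I=\sum_{i\in I}y_i\in S$ for all $I\subseteq[d]$.
\end{prop}
\begin{proof}
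Write $t=(t_c)$ with $0\le t_c<p_c$. Independently for all $i,c\in[d]$, let
$z_{ic}$ be $t_c-p_c$ with probability $t_c/p_c$, and $t_c$ otherwise. Each
$z_i\in\Z^d$ is a lift of $t$, and each $z_{ic}/p_c$ has mean zero and lies in an
interval of length one. For $I\subseteq[d]$ and $\epsilon\in\{\pm1\}^d$,
Hoeffding's inequality gives
\[
 \Pr\Big(\sum_{i\in I}\sum_c\epsilon_cz_{ic}/p_c\ge d^{3/2}\Big)\le e^{-2d}.
\]
There are $4^d<e^{2d}$ choices of $(I,\epsilon)$. So some outcome has
$\|\sum_{i\in I}z_i\|\le d^{3/2}$ for all $I$. Obtain $y_i$ by rounding each
coordinate of $z_i/L$ down. Then $\|y_i-z_i/L\|\le d^{-3}$, so
$\|z_i-Ly_i\|\le1/d$ and $\|y_I\|\le d^{-1/2}+d^{-2}$.
\end{proof}

For a vector $x$ indexed by $\Gamma$, define $\theta^gx$ by
$(\theta^gx)(v)=x(v-g)$. A \emph{program} has such vectors as inputs, and consists
of a sequence of \emph{gates}. Each gate computes an integer combination of vectors
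$\theta^gx$, where $g\in S$ and $x$ is an input or an earlier gate.

\begin{prop}\label{prop:program}
For every $t\in\Gamma$ there is a program with $\nu$ inputs $x_1,\dots,x_\nu$ and
at most $3d\nu$ gates, of which $\nu$ are \emph{outputs}. The outputs compute
$\theta^tx_1,\dots,\theta^tx_\nu$ and are not read by any gate.
\end{prop}
\begin{proof}
Take $y_1,\dots,y_d$ from Proposition~\ref{prop:directions}. The box
$\{0,\dots,L\}^d$ has $\nu$ axis-parallel lines, and we assign one input to each.
For a point $u$ of the box, put $f_i(u)=\theta^{u_iy_i}x$, where $x$ is the input
of the line through $u$ in direction $i$. Put $F(u)=\sum_if_i(u)$. We write $1_I$
for the indicator vector of $I\subseteq[d]$. If $u_i\ge1$ then
$f_i(u)=\theta^{y_i}f_i(u-1_{\{i\}})$.

Call a line \emph{outer} if one of its constant coordinates is $0$ or $L$. First
compute $f_i$ along every outer line in direction $i$, for each $i$. This takes at
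most $2(d-1)\nu$ gates.

Next compute every $F(u)$ with one gate, in order of increasing coordinate sum. If
some $u_i=0$, then $f_i(u)$ is an input and the other lines through $u$ are outer,
so all the summands of $F(u)$ are available. Otherwise use the identity
\[
 \sum_{I\subseteq[d]}(-1)^{|I|}\theta^{y_I}F(u-1_I)=0.
\]
It holds because, for $i\notin I$, the contributions of $f_i$ to the terms $I$ and
$I\cup\{i\}$ cancel. This stage takes $(L+1)^d\le(d+1)\nu$ gates.

Finally, let $x$ be the input of a line in direction $i$, and let $u$ be the point
of that line with $u_i=L$. The other lines through $u$ are outer, so a single gate
computes
\[
 \theta^tx=\theta^{t-Ly_i}\Big(F(u)-\sum_{j\ne i}f_j(u)\Big).
\]
The total is at most $2(d-1)\nu+(d+1)\nu+\nu=3d\nu$.
\end{proof}

\begin{thm}\label{thm:example}
For all large $d$, the network $N_n(R_d)$ is linearly $s$-solvable for all $s\ge2$
and all $n\ge Cdr$, where $C$ is an absolute constant. In particular,
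\[
 n_0(R_d)=O\Big(rD\sqrt{\frac{\log\log r}{\log r}}\Big).
\]
\end{thm}
\begin{proof}
The second claim follows from the first and \eqref{eq:size}. By
Proposition~\ref{prop:basic}(a), it suffices to perform any shift in $O(d)$ rounds.

Divide the registers $1,\dots,r$ into $Q\nu$ \emph{slots} of $Q$ consecutive
registers. Taking residues modulo $Q$, each slot holds a vector indexed by
$\Gamma$. A \emph{pass} is a sequence of steps in which no slot is written twice.
Each step adds to one slot an integer combination of vectors $\theta^gx$, where
$g\in S$ and $x$ is the current content of another slot. The inverse of a pass is a
pass. By the definition of $R_d$, a pass that writes its slots in increasing order
takes one round.

All multiples of $Q$ lie in $A$. So any permutation that preserves residues modulo
$Q$ has cost at most $8$: write it as a product of two involutions that preserve
its cycles, and use Proposition~\ref{prop:basic}(b). In particular we may reorder
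the slots before a pass and restore their order afterwards. Hence every pass takes
at most $17$ rounds.

Now take a program from Proposition~\ref{prop:program}, for a displacement
$g\in\Gamma$. Give distinct slots to its inputs and its gates, whatever those slots
contain. Let $\Phi$ be the pass that evaluates the gates in order on the current
contents, adding each result to the slot of that gate. Let $\Phi'$ be the same pass
without the outputs. Then $U=\Phi'^{-1}\Phi$ changes only the output slots. To the
$j$th of these it adds $\theta^gx_j+\psi_j$, where $\psi_j$ is a linear function of
the initial contents of the slots of the non-output gates. Define $U_0$ in the same
way after deleting all references to inputs, so that it adds just $\psi_j$. Thus
$U_0^{-1}U$ adds $\theta^gx_j$ to the $j$th output slot for each $j$, and changes
nothing else. It consists of four passes, as does its inverse, and it uses at most
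$(3d+1)\nu$ slots. Programs on disjoint sets of slots can share the same four
passes.

Group the slots into $Q$ \emph{blocks} of $\nu$ slots. Label each register by
$(v,a,j)\in\Gamma\times\Z_Q\times[\nu]$, giving its residue, its block and its slot
within the block. Let $t$ be the required shift, reduced modulo $Q$, and define
involutions
\[
 \sigma_1(v,a,j)=(v+at,\,-a,\,j),\qquad
 \sigma_2(v,a,j)=(v+(a+1)t,\,-a-2,\,j).
\]
Then $\sigma_2\sigma_1(v,a,j)=(v+t,a-2,j)$. So the required shift differs from
$\sigma_2\sigma_1$ by a permutation that preserves residues modulo $Q$.

Since $Q$ is odd, each $\sigma_i$ fixes one block pointwise and exchanges the other
blocks in pairs. In each pair it applies some $\theta^g$ in one direction and
$\theta^{-g}$ in the other. As in \eqref{eq:swap}, such an exchange consists of a
change of signs and three operations, each of which adds $\pm\theta^{\pm g}$ of one
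block to its partner. By borrowing other blocks for the non-output gates, we can
carry out one of these operations on $\lfloor Q/(3d+1)\rfloor$ pairs in four
passes. There are fewer than $Q$ pairs, so each $\sigma_i$ takes $O(d)$ rounds.
\end{proof}

Since $\lambda\le\log_2r$, the infimum of the exponents $\alpha$ for which
$n_0(R)=\Omega(rD/\lambda^\alpha)$ holds for all $R$ lies between $1/2$ and $1$. We
have not determined it. We also do not know whether $n_0(R)=O(rD)$ holds for every
$R$.

\end{document}
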